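# Learning Decision Lists Beyond the Weight Barrier, for Any Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online learning of length-$k$ decision lists over $n$ variables in time $n^{O(d)}$ per trial. For $d\ge k^{1/3}$ the best published mistake bound is $2^{\tilde O(\sqrt{k/d})}\,\mathrm{poly}(k)\log n$, due to Servedio, Tan and Thaler.

Our main result is a deterministic algorithm with mistake bound $2^{O(k^{1+\varepsilon}/d^2)}\,\mathrm{poly}(k,\log n)$, for any fixed $\varepsilon>0$. No relation between $k$ and $n$ is assumed, and the exponent of the running time does not depend on $n$. In particular, decision lists can be learned with $\mathrm{poly}(k,\log n)$ mistakes in time $n^{O(k^{1/2+\varepsilon})}$.

We also show that the earlier method cannot give this bound. Up to a factor of $\mathrm{poly}(k)$, the weight needed to sign-represent length-$k$ decision lists by conjunctions of $d$ literals is $2^{\Theta(k/d^2+\sqrt{k/d})}$. This answers a question of Servedio, Tan and Thaler.

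## 1 Introduction

A learning algorithm is *attribute-efficient* if it makes $\mathrm{poly}(k,\log n)$ mistakes on targets that involve $k$ of the $n$ variables. Blum [3] asked whether decision lists can be learned in this way in polynomial time. The halving algorithm makes $O(k\log n)$ mistakes but takes time $n^{O(k)}$. Winnow [11] takes polynomial time but has mistake bound $2^{O(k)}\log n$. This paper concerns the running times in between.

**Prior Work.** Klivans and Servedio [10] ran Winnow over all monomials of degree at most $d$. By constructing low-weight polynomial threshold functions (PTFs), they obtained time $n^{O(d)}$ and mistake bound $2^{\tilde O(k/d^2+d)}\log n$. Podolskii and Proskurin [12] improved the logarithmic factors, matching Beigel's weight lower bound [2] for $d=O((k/\log k)^{1/3})$.

For $d>k^{1/3}$ the term $d$ dominates the exponent. In this range Servedio, Tan and Thaler [13] used *generalized* PTFs (GPTFs), whose features are arbitrary conjunctions, and obtained mistake bound
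$$\tilde O(kd^2)\cdot 2^{\tilde O(\sqrt{k/d})}\log n .$$
They also proved a $2^{\Omega(\sqrt{k/d})}$ weight lower bound for ordinary PTFs, which suggested that their tradeoff might be hard to improve. They left open whether that lower bound extends to GPTFs.

**Our Learning Result.** We replace the exponent $\sqrt{k/d}$ by essentially $k/d^2$.

**Theorem 1** *Let $0<\varepsilon\le 1/4$ and $1\le d\le k\le n$. There is a deterministic online algorithm that learns length-$k$ decision lists over $n$ variables in time $n^{O(d)}$ per trial, with mistake bound*
$$2^{O(k^{1+\varepsilon}/d^2)}\cdot k^{O(1)}\cdot(\log n)^{O(1/\varepsilon)}.$$
*The implied constants are absolute.*

For $d=k^{\delta}$ with $1/3<\delta<1$ and $\varepsilon$ small, this lowers the exponent of [13] by a power of $k$. For example, at $d=k^{2/5}$ the exponent falls from $k^{3/10}$ to $k^{1/5+\varepsilon}$. Just above $d=\sqrt k$, where the exponent of [13] is about $k^{1/4}$, the exponential factor disappears.

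**Corollary 1** *For every fixed $\varepsilon>0$, length-$k$ decision lists can be learned with $\mathrm{poly}(k,\log n)$ mistakes in time $n^{O(k^{1/2+\varepsilon})}$ per trial.*

Like the bounds of [10, 13], these hold however large $n$ is compared with $k$. The price is a polynomial rather than linear dependence on $\log n$. We obtain no polynomial improvement in the exponent for $d\le k^{1/3}$, and we do not settle Blum's question.

The algorithm builds its features from the unlabeled examples on which it has erred. Its main ingredient, Lemma 1, picks out a subsequence of those examples on which the target is close to a much shorter list.

**Our Weight Bounds.** In Section 4 we determine the weight-degree tradeoff for decision lists at every degree, up to constants in the exponent and $\mathrm{poly}(k)$ factors. The lower bound holds for arbitrary Boolean features of $d$ variables, so no better GPTF construction could prove Theorem 1. The upper bound removes the logarithmic factors from the exponent of [13, Theorem 1]. For PTFs over $\{-1,1\}^k$ and $d\ge k^{1/3}$, it lowers the exponent $(k/d)^{2/3}$ of [13, Theorem 2] to $(k/d)^{1/2}$.

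**Related Techniques.** Guessing a region on which the target simplifies is central to the PAC algorithms of Diakonikolas, Kane and Ren [7] and of Alman, Patel and Servedio [1], for other classes. Our reweighting of literals is in the spirit of Winnow and of Clarkson's algorithm [6], and we combine abstaining predictors as in [8]. The remaining borrowed ideas are credited where they are used.

## 2 Preliminaries: Decision lists, weights, and selectors

Logarithms are base 2. Let $\mathcal L$ consist of the $2n$ literals and the constant literal $\mathbf 1$. Put $N=|\mathcal L|$ and $h=\lceil\log N\rceil$. A *decision list of length $k$* is a sequence of rules $(\ell_1,\sigma_1),\dots,(\ell_{k+1},\sigma_{k+1})$ with $\ell_i\in\mathcal L$, $\sigma_i\in\{-1,1\}$ and $\ell_{k+1}=\mathbf 1$. It outputs $\sigma_i$ for the first satisfied $\ell_i$. The list $\mathsf{ODD\text{-}MAX\text{-}BIT}_k$ outputs $1$ exactly when its $k$-bit input has a last $1$ and this is in an odd position.

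**Weights.** A *degree-$d$ GPTF* for $f$ is an integer combination of $0/1$-valued conjunctions of at most $d$ literals whose sign is always $f$. Its *weight* is the sum of the absolute values of its coefficients. PTFs over $\{0,1\}^n$ and $\{-1,1\}^n$ are defined in the same way with monomials.

For a *real* combination $A$ of conjunctions, $\|A\|$ denotes the sum of the absolute values of the coefficients. A product of conjunctions is a conjunction or zero, so $\|AA'\|\le\|A\|\,\|A'\|$.

**Fact 1** ([13, Fact 3]) *If every function in a class has a degree-$d$ GPTF of weight at most $W$, then the class can be learned in time $n^{O(d)}$ per trial with $O(W^2d\log n)$ mistakes.*

**Fact 2** (Beigel [2]) *There is a constant $\alpha\in(0,1]$ such that every degree-$D$ PTF over $\{0,1\}^t$ for $\mathsf{ODD\text{-}MAX\text{-}BIT}_t$ has weight at least $2^{\alpha t/D^2-1}$.*

**Selectors.** A *selector* is a deterministic procedure that reads unlabeled examples one at a time and decides whether to pick each one before it sees the next. For a sequence $X$ of examples, $|X|$ is its length, counting repetitions. We write $X\wedge\ell$ for the subsequence of examples that satisfy $\ell$.

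## 3 An improved tradeoff for every $n$

In this section we prove Theorem 1 from two lemmas. The first shortens the list.

**Lemma 1** *Let $k\ge c\ge2$, $\rho\ge2$ and $q\ge1$ be integers, and put*
$$b=\left\lceil\frac{\log h}{\log\rho}\right\rceil,\qquad \Lambda=128k^2,\qquad m=2chq\,\Lambda^{3b+5}.$$
*There is an explicit family of at most $2^{3c\rho h+1}N^2\Lambda^{b+2}$ selectors, each running in time $\mathrm{poly}(N,m,\rho)$, with the following property. For every length-$k$ list $f$ and every sequence of $m$ examples, some selector picks a subsequence $Y$ such that*

1. *$|Y|\ge q$, and*
2. *some list of length less than $k/c$ agrees with $f$ on all but at most $|Y|/16$ examples of $Y$.*

The second approximates a short list pointwise.

**Lemma 2** *Let $r,D\ge1$ be integers. For any sequence of at most $rD^2$ rules there is a real combination $A$ of conjunctions of at most $4rD$ literals, with $\|A\|\le r2^{O(D)}$, such that*

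1. *$A(x)=0$ if $x$ satisfies no rule, and*
2. *$|A(x)-\sigma|\le1/8$ if the first rule that $x$ satisfies has output $\sigma$.*

**Proof Outline.** To prove Lemma 1 we keep a weight on each literal and read the examples in blocks. Within a block, consider the examples that satisfy both a literal of the target and one other literal. If few earlier literals of the target occur often among them, we have found $Y$.

Otherwise we find a set of literals that has weight at most $2^{-g}$, contains $k/c$ of the target's literals, and can be named with about $\rho g$ bits. Raising the weight of this set gains about $g$ bits on each of those $k/c$ literals. Only $kh$ bits can be gained in all, so the names have total length $O(c\rho h)$. We can therefore try every sequence of names.

The search for this set passes through $b$ values of $g$ and loses a factor $\Lambda$ at each. This is why we use a *pointwise* approximation for the short list. It tolerates a constant fraction of errors, so $\Lambda$ can be polynomial in $k$. The exponential weight of the approximation is then paid once rather than $b$ times.

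### 3.1 Shortening the list

Fix the parameters of Lemma 1 and define
$$\tau_s=q\Lambda^{b+1-s}\quad(0\le s\le b+1),\qquad \theta=\Lambda^{-(b+2)},\qquad B=2\tau_0/\theta^2 .$$
Then $m=chB$, and we divide the input into $ch$ consecutive blocks of length $B$.

A *weighting* is a function $p:\mathcal L\to(0,1]$ of total weight at most $1$. For a set $S$ of literals, $p(S)$ is its total weight. For now, fix one block and one weighting.

**Filtering.** A *filter pass* reads a sequence in order. It charges each example $x$ the total weight of the literals that are satisfied by $x$ and by fewer than $\tau_0$ earlier examples of that sequence. It keeps $x$ if the charge is at most $\theta$.

Let $X_0$ be the block, and let $X_u$ be the result of a filter pass over $X_{u-1}$. For any given $u$, membership in $X_u$ can be decided online. Let $R_u=\{\ell:|X_u\wedge\ell|<\tau_0\}$ be the set of literals that are rare in $X_u$.

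**Claim 1** *For some $u\in\{1,\dots,1/\theta\}$ we have $|X_u|\ge\tau_0$ and*
$$p(\{\ell\in R_u:\ell(x)=1\})\le2\theta\qquad\text{for every }x\in X_u. \tag{1}$$

**Proof:** In one pass a literal contributes to at most $\tau_0$ charges. The charges therefore sum to at most $\tau_0$, and the pass discards at most $\tau_0/\theta$ examples. Hence $|X_u|\ge B-\tau_0/\theta^2\ge\tau_0$ for all $u\le1/\theta$.

The sets $R_u$ increase with $u$, so $p(R_u\setminus R_{u-1})\le\theta$ for some $u$ in the stated range. In pass $u$, a literal of $R_{u-1}$ contributes to the charge of every example that satisfies it. So for $x\in X_u$, the literals of $R_{u-1}$ satisfied by $x$ weigh at most $\theta$. Adding the two bounds gives (1). ■

Take the least such $u$, and write $X=X_u$ and $R=R_u$. Note that $\mathbf 1\notin R$.

**Hints.** For $1\le s\le b+1$ and $\ell\in R$, define
$$N_s(\ell)=\{\ell'\in R:|X\wedge\ell\wedge\ell'|\ge\tau_s\},\qquad g_s=2\lceil\log 4c\rceil\cdot\rho^{\,b+1-s}.$$

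For each $s\le b$, order $R$ greedily as $a_{s,1},a_{s,2},\dots$. At each step, choose an unused literal $a$ that maximizes the weight of the part of $N_s(a)$ not covered by the sets $N_s(a_{s,v})$ already chosen. Ties are broken in a fixed way.

Let $U_s$ be the union of the sets $N_s(a_{s,v})$ over $v\le\min(2^{g_s},|R|)$, and let $U_{b+1}=\emptyset$. Since $g_1\ge h$, the set $U_1$ contains $N_1(\ell)$ for every $\ell\in R$.

A *hint* is a pair $(s,v)$ with $1\le s\le b$ and $1\le v\le2^{g_s}$. Its *value* is $g_{s+1}$, and it names the set
$$G(s,v)=N_{s+1}(a_{s,v})\setminus U_{s+1},$$
which we take to be empty if $v>|R|$. This set can be computed from the hint, the weighting and the completed block, without labels.

**Claim 2** *A hint of value $g$ names a set of weight at most $2^{-g}$.*

**Proof:** Let $G=G(s,v)$ be nonempty and let $a=a_{s,v}$.

Suppose $s<b$. Then $a$ is not among the first $2^{g_{s+1}}$ literals of the greedy order for $s+1$, since otherwise $G$ would be empty. So $a$ was available at each of those steps, and each of them covered new weight at least $p(G)$. Hence $2^{g_{s+1}}p(G)\le1$.

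Suppose $s=b$. By (1) and the rarity of $a$,
$$\tau_{b+1}\,p(N_{b+1}(a))\le\sum_{x\in X\wedge a}p(\{\ell\in R:\ell(x)=1\})\le2\theta\tau_0 .$$
Thus $p(G)\le2/\Lambda\le(8c)^{-2}\le2^{-g_{b+1}}$. ■

**Cores.** Now let $f$ have rules $(\ell_i,\sigma_i)$. A *core* is a subsequence $Y=X\wedge\ell\wedge\ell_i$, where $\ell\in\mathcal L$ and $i\le k+1$. It is *good* if, for some $s\in\{0,\dots,b\}$,

- $|Y|\ge\tau_s$, and
- fewer than $k/c$ indices $i'<i$ satisfy $|Y\wedge\ell_{i'}|\ge\tau_{s+1}$.

A good core has both properties in Lemma 1. Its size is at least $\tau_b\ge q$. For the second property, keep the rules $i'$ counted in the second condition, in their original order, and end with the rule $(\mathbf 1,\sigma_i)$. On $Y$, this list can differ from $f$ only on examples that satisfy an omitted literal $\ell_{i'}$ with $i'<i$. There are at most $k\tau_{s+1}\le(k/\Lambda)|Y|\le|Y|/16$ of these.

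The next claim is the key step.

**Claim 3** *If there is no good core, then some hint names a set that contains $\ell_i$ for at least $k/c$ indices $i\le k$.*

**Proof:** Let $j$ be the first index with $\ell_j\notin R$. It exists because $\ell_{k+1}=\mathbf 1$. The core $X\wedge\mathbf 1\wedge\ell_j$ has size at least $\tau_0$ and is not good, so some $i<j$ has $|X\wedge\ell_i|\ge\tau_1$. For this $i$ we have $\ell_i\in N_1(\ell_i)\subseteq U_1$.

Let $s$ be the largest index for which $U_s$ contains one of $\ell_1,\dots,\ell_{j-1}$. Then $1\le s\le b$. Choose $i<j$ and $v\le2^{g_s}$ with $\ell_i\in N_s(a_{s,v})$.

The core $Y=X\wedge a_{s,v}\wedge\ell_i$ has size at least $\tau_s$ and is not good. So at least $k/c$ indices $i'<i$ satisfy $|Y\wedge\ell_{i'}|\ge\tau_{s+1}$. Each such $\ell_{i'}$ lies in $R$, because $i'<j$, and hence it lies in $N_{s+1}(a_{s,v})$. None lies in $U_{s+1}$, by the maximality of $s$. So all of them lie in $G(s,v)$. ■

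**Proof of Lemma 1:** A selector in our family is specified by

- a sequence of hints of total value at most $2ch$,
- a number $u\in\{1,\dots,1/\theta\}$, and
- two literals $\ell,\ell'$.

It starts with the uniform weighting $p=1/N$ and reads one block per hint, picking nothing from these blocks. After each of them it computes the set $G$ named by the hint. If the hint has value $g$, it updates the weight of every literal $a$ by
$$p(a)\leftarrow p(a)\Bigl(1-\frac1{2c}+\frac{2^g}{2c}\,[a\in G]\Bigr).$$
By Claim 2 the result is again a weighting. When the hints run out, the selector picks $X_u\wedge\ell\wedge\ell'$ from the next block, online, and then stops.

Every hint has value at least $6$, so at most $ch/3+1\le ch$ blocks are used. The weights are rationals with $\mathrm{poly}(c,h)$ bits, and the running time is as claimed.

*Some selector succeeds.* We choose the hints block by block. If the current block has a good core under the current weighting, we stop and choose $u,\ell,\ell'$ so as to pick that core. Otherwise we use the hint from Claim 3.

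Consider the potential
$$\Psi=\sum_{i=1}^k\log\frac1{p(\ell_i)},$$
which starts at no more than $kh$ and is never negative. An update multiplies every weight by at least $1-\frac1{2c}\ge2^{-1/c}$. It multiplies the weights in $G$ by at least $2^g/(2c)$. So a hint of value $g$ from Claim 3 decreases $\Psi$ by at least
$$\frac kc\,(g-\log2c)-\frac kc=\frac kc\,(g-\log4c)\ge\frac{kg}{2c}.$$
The total value of our hints therefore never exceeds $2ch$. Hence the process stops at a good core, and it describes a selector in the family.

*The family is small.* Give a hint of value $g$ the mass $2^{-(\rho+1)g}$, and give a sequence of hints the product of their masses. Since $g_s=\rho g_{s+1}$, the total mass of all hints is $\sum_{s=1}^b2^{-g_{s+1}}\le1/2$. So the total mass of all finite sequences is at most $2$.

A sequence of total value at most $2ch$ has mass at least $2^{-2c(\rho+1)h}\ge2^{-3c\rho h}$. There are thus at most $2^{3c\rho h+1}$ such sequences. The choices of $u,\ell,\ell'$ contribute a factor of $\Lambda^{b+2}N^2$. ■

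### 3.2 Approximating a short list

The construction combines the grouping of literals from [13] with an approximator whose error decays. Podolskii and Proskurin [12] applied the latter idea to decision lists, following Sherstov [14]. Huang and Viola [9] prove related weight bounds for symmetric functions.

**Proof of Lemma 2:** Let $T_{2D}$ be the Chebyshev polynomial of degree $2D$, and put
$$F(y)=\frac{1-T_{2D}(1-2y)}{8D^2y}.$$
Since $T_{2D}(1)=1$ and $T_{2D}'(1)=4D^2$, this is a polynomial of degree $2D-1$ with $F(0)=1$. Since $|T_{2D}|\le1$ on $[-1,1]$, we have $|F(t/D^2)|\le1/(4t)$ for $1\le t\le D^2$. By the Chebyshev recurrence, the absolute values of the coefficients of $F$ sum to $2^{O(D)}$.

Split the rules into at most $D^2$ consecutive groups of at most $r$ rules each. Let $z_i$ be the conjunction saying that no rule of group $i$ is satisfied. Let $f_i$ be the output of the first satisfied rule of group $i$, or $0$ if there is none. Then $f_i$ is a signed sum of at most $r$ conjunctions of at most $r$ literals. Define
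$$A=\sum_i f_i\cdot F(y_i)^2,\qquad y_i=\frac1{D^2}\sum_{i'<i}(1-z_{i'}).$$
Each conjunction in the expansion of $A$ has at most $4rD$ literals. Since $\|y_i\|\le2$, we have $\|A\|\le r2^{O(D)}$.

Only groups that contain a satisfied rule contribute to $A(x)$. The first such group contributes exactly $\sigma$. The $(t+1)$-st has $y_i=t/D^2$ and contributes at most $1/(16t^2)$ in absolute value. The total error is at most $\pi^2/96<1/8$. ■

### 3.3 The learning algorithm

**Proof of Theorem 1:** Let $\rho=\lceil k^\varepsilon\rceil$.

If $k<1024$ or $d^3<k\rho$, we use Fact 1 with the GPTFs of Theorem 2 below, whose proof needs only Lemma 2. This suffices because $d^3<k\rho$ implies $\sqrt{k/d}\le\sqrt\rho\cdot k/d^2$.

So assume $k\ge1024$ and $d^3\ge k\rho$. Then $\rho^2\le4\sqrt k\le k/8$, which gives $d\ge2\rho$. Set
$$c=\lfloor d/\rho\rfloor,\qquad D=\lceil2k\rho/d^2\rceil,\qquad r=\lceil d/D\rceil .$$
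We have $2\le c\le k$ and $D\le2d$, and $k/c\le2k\rho/d\le rD^2$.

A list of length less than $k/c$ therefore has at most $rD^2$ rules, counting its final one. By Lemma 2 it is approximated everywhere to within $1/8$ by a combination $A$ of conjunctions of at most $4rD\le12d$ literals. Moreover $\|A\|\le V$ for some integer $V=d\,2^{O(D)}$.

*Experts.* An *expert* consists of a selector from Lemma 1, a conjunction $C$ of at most $12d$ literals, and a sign $\xi$. The number of experts is at most
$$E=2^{3c\rho h+2}N^{12d+2}\Lambda^{b+2}.$$
Since $c\rho\le d$, $b\le h$ and $\log\Lambda=O(d)$, we have $E=2^{O(dh)}$. This bound does not depend on $q$, so we may set $q=16V^2\lceil\log E\rceil$. Let $m$ be as in Lemma 1, and let $\eta=1/(4V)$.

*The algorithm.* The algorithm stores the sequence $H$ of examples on which it has erred. It also keeps a score for each expert, initially $1$.

On a new example $x$, an expert votes $\xi C(x)$ if its selector, run on $H$ followed by $x$, picks $x$. Otherwise the expert votes $0$. The algorithm predicts the sign of the score-weighted sum of the votes, and predicts $1$ if the sum is zero.

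After a correct prediction nothing changes. After a mistake, the algorithm appends $x$ to $H$ and multiplies each score by $1+\eta f(x)e$, where $e$ is that expert's vote.

*Mistake bound.* On a mistake, $f(x)$ times the weighted sum of the votes is at most $0$. So the total score never increases, and it stays at most $E$.

Suppose the algorithm makes $m$ mistakes. Apply Lemma 1 to $H$ to obtain a selector, a subsequence $Y$ and a short list. Let $A$ approximate that list. Then
$$\sum_{x\in Y}f(x)A(x)\ge\Bigl(\frac{15}{16}\cdot\frac78-\frac1{16}\cdot\frac98\Bigr)|Y|\ge\frac{|Y|}2 .$$
Hence some conjunction $C$ of $A$ and some sign $\xi$ satisfy $\sum_{x\in Y}f(x)\xi C(x)\ge|Y|/(2V)$.

Selectors decide online, so the corresponding expert voted $\xi C(x)$ on the examples of $Y$ and $0$ on the rest of $H$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the natural logarithm of its score is at least
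$$\eta\frac{|Y|}{2V}-\eta^2|Y|=\frac{|Y|}{16V^2}\ge\log E>\ln E .$$
This is a contradiction, so there are fewer than $m$ mistakes.

It remains to estimate $m$. We have
$$\Lambda^b\le\Lambda\cdot h^{\log\Lambda/\log\rho}=k^{O(1)}h^{O(1/\varepsilon)},\qquad q=2^{O(D)}d^3h,\qquad D=O(1+k^{1+\varepsilon}/d^2).$$
Substituting into $m=2chq\Lambda^{3b+5}$ gives the stated mistake bound.

*Running time.* Since $D\le2d$ and $b\log\Lambda=O(dh)$, we also have $m=2^{O(dh)}$. A trial takes time $\mathrm{poly}(E,N,m)=n^{O(d)}$. ■

## 4 Degree-$d$ GPTFs for decision lists have weight $2^{\Theta(k/d^2+\sqrt{k/d})}$

The two theorems of this section match up to the constant in the exponent and a $\mathrm{poly}(k)$ factor.

**Theorem 2** *For $1\le d\le k$, every length-$k$ decision list has a degree-$d$ GPTF, and also a degree-$d$ PTF over $\{-1,1\}^n$, of weight at most $k^3\,2^{O(k/d^2+\sqrt{k/d})}$.*

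**Proof:** We first construct a real combination $P$ of conjunctions of at most $d$ literals, with $fP\ge1$ everywhere and $\|P\|\le d\,2^{O(k/d^2+\sqrt{k/d})}$. For $d<4$, take $P=\sum_{i=1}^{k+1}2^{k+1-i}\sigma_i\ell_i$.

For $d\ge4$ we use the outer construction of [10]. Put
$$D=\bigl\lfloor\min(d/4,\sqrt{k/d})\bigr\rfloor,\qquad r=\lfloor d/(4D)\rfloor .$$
Split the first $k$ rules into $J$ consecutive segments of at most $rD^2$ rules, where $J\le1+8k/(dD)$. Let $A_j$ be given by Lemma 2 for segment $j$, and set
$$P=\sum_{j=1}^J4^{J-j+1}A_j+\sigma_{k+1}.$$

If none of the first $k$ rules is satisfied, then $P=\sigma_{k+1}$. Otherwise, let the first segment with a satisfied rule have coefficient $4^e$. That segment contributes at least $\frac78\,4^e$ with the correct sign. The later terms total at most $\frac98(4^{e-1}+\dots+1)\le\frac38\,4^e$ in absolute value. So $fP\ge1$ in both cases, and $\|P\|\le r2^{O(D+J)}$ is as required.

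We obtain integer coefficients by the sampling argument of Bruck and Smolensky [4]. Draw $\lceil2k\|P\|^2\rceil$ conjunctions of $P$ independently, with probabilities proportional to the absolute values of their coefficients. Add them with the signs of those coefficients. By Hoeffding's inequality, the sum fails to have sign $f(x)$ with probability at most $e^{-k}$. There are at most $2^k$ assignments to the relevant variables, so some draw is a GPTF for $f$.

Over $\{-1,1\}^n$, a conjunction of at most $d$ literals is a polynomial of degree at most $d$ whose coefficients have absolute sum at most $1$. Expanding $P$ in this way *before* sampling gives the PTF. ■

**Theorem 3** *Suppose $\mathsf{ODD\text{-}MAX\text{-}BIT}_k$ is the sign of $\sum_iw_i\phi_i$, where the $w_i$ are integers and each $\phi_i:\{0,1\}^k\to\{-1,0,1\}$ depends on at most $d$ variables. Then $W=\sum_i|w_i|$ satisfies*
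$$1+\log W=\Omega\bigl(k/d^2+\sqrt{k/d}\bigr).$$

The proof reduces to Fact 2 by a random restriction. This is a standard way to eliminate wide terms; see Chattopadhyay and Mande [5] for a related use.

**Proof:** Let $D=\lfloor\log W\rfloor+1$, so there are fewer than $2^D$ terms. We use the fact that a $\{-1,0,1\}$-valued function of $t$ variables is an integer polynomial over $\{0,1\}^t$ of weight at most $3^t$.

Suppose first that $D>d$. Expanding each $\phi_i$ gives a degree-$d$ PTF of weight at most $6^D$. Fact 2 yields $4D\ge\alpha k/d^2$. Multiplying by $D>d$ also gives $4D^2\ge\alpha k/d$.

Now suppose $D\le d$. Let $g=\lceil6d/D\rceil\le7d/D$ and $t=\lfloor k/(2g)\rfloor$. Divide the first $2gt$ positions into $t$ consecutive intervals of length $2g$. From interval $j$, independently keep one uniformly random position of the same parity as $j$. Set all other variables to $0$. The restricted function is $\mathsf{ODD\text{-}MAX\text{-}BIT}_t$.

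Any $D$ given variables are all kept with probability at most $g^{-D}$. So a given $\phi_i$ retains at least $D$ variables with probability at most
$$\binom dD g^{-D}\le\Bigl(\frac{ed}{gD}\Bigr)^D\le2^{-D}.$$
By a union bound, some restriction leaves every term with fewer than $D$ variables. Expanding the terms gives a PTF of degree at most $D$ and weight at most $6^D$.

Fact 2 now gives $4D^3\ge\alpha t$, which also holds trivially if $t=0$. Hence
$$5D^3\ge\alpha(t+1)\ge\frac{\alpha kD}{14d}.$$
So $D^2=\Omega(k/d)$, and also $D\ge D^2/d=\Omega(k/d^2)$. ■

## 5 Conclusion

The exponent $\sqrt{k/d}$ is the true cost of representing decision lists by features of $d\ge k^{1/3}$ variables. A learner that adapts its features to the examples can nevertheless achieve exponent $k^{1+\varepsilon}/d^2$ in the same running time, for every $n$.

Two questions remain. First, can the exponent $1/2$ in Corollary 1 be lowered, with the running-time exponent still independent of $n$? A second application of Lemma 1 would need the first to have error rate $1/\mathrm{poly}(\log n)$, and in our analysis that costs a superpolynomial factor in $\log n$. Second, can the exponent $\sqrt{k/d}$ be beaten with a mistake bound that is linear in $\log n$?
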